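\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Exact Convex Polynomial Feasibility of Fixed Degree\\ Reduces to Second Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems made of second order cone constraints and any number of polynomial inequalities, where the polynomials are promised to be convex on the whole space. For rational data and every fixed degree, we show that deciding feasibility exactly is polynomial time Turing equivalent to second order cone feasibility. The same holds for distinguishing strong feasibility, weak feasibility, weak infeasibility and strong infeasibility. No constraint qualification and no conic representation of the polynomials is assumed.

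The reduction rests on a sequential method. Suppose that the cone constraints describe a bounded set and hold strictly at some solution. Then the polynomial inequalities can be met up to $\varepsilon$ by solving a number of second order cone programs that is polynomial in the dimensions and in the \emph{double} logarithms of $1/\varepsilon$, the radius and the coefficients. The recent polynomial time algorithm for fixed points in the maximum norm is used as a black box.
\end{abstract}

\section{Introduction}
Second order cone programming (SOCP) is among the simplest nonlinear classes of convex optimization, yet it already has weakly infeasible instances and instances whose solutions are all doubly exponentially large. In this paper, we show that its exact feasibility problem captures a much larger class. We consider the problem
\begin{equation*}
\text{find } x\in\R^n \text{ such that } Ax+b\in K,\quad f_j(x)\le 0\quad(j=1,\dots,m),\tag{$\cF$}\label{F}
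\end{equation*}
where $K$ is a product of Lorentz cones and the $f_j$ are polynomials of degree at most $d$ that are convex on $\R^n$. Convexity is a promise, since testing it is NP-hard \cite{AOPT}. The case $m=0$ is the \emph{second order cone feasibility problem} (SOCFP).

Let $e$ be the vector whose blocks are all $(1,0,\dots,0)$. Let $(\cF_\lambda)$ be the system $Ax+b+\lambda e\in K$, $f_j(x)\le\lambda$, and let $\lambda^*$ be the infimum of the $\lambda$ for which it is feasible. We call \eqref{F}: $(i)$ \emph{strongly feasible} if $\lambda^*<0$; $(ii)$ \emph{weakly feasible} if $\lambda^*=0$ and there is a solution; $(iii)$ \emph{weakly infeasible} if $\lambda^*=0$ and there is none; $(iv)$ \emph{strongly infeasible} if $\lambda^*>0$. For $m=0$ these are the four statuses studied by Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT}. They determine the status of a SOCFP through a sequence of relaxations and facial reduction steps, each of which is again a SOCP. Recently, Hu \cite{Hu} gave an exact dual that uses only Lorentz cones. So SOCP can resolve its own pathologies. We ask whether it can resolve those of \eqref{F}.

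The usual way to hand a constraint to a conic solver is to find a conic representation for it. Closed convex semialgebraic sets in the plane have second order cone representations \cite{Sch}. Sos-convex polynomials have semidefinite ones \cite{HN}, but there are convex polynomials that are not sos-convex \cite{AP}, and even the $3\times3$ semidefinite cone has no second order cone representation \cite{Fawzi}. Another way is to solve a sequence of quadratically constrained models, as in \cite{FLT}. Fast convergence then depends on regularity conditions. Linear convergence is of no use for exact decisions, which may require exponentially many digits.

On the complexity side, Slot, Steurer and Wiedmer \cite{SSW} minimize a convex polynomial over a polyhedron approximately in polynomial time. For exact feasibility, the best published bound we know is that of Meiburg \cite{Meiburg}, which places closed convex semialgebraic feasibility in the third level of the counting hierarchy.

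There are two main contributions. First, Theorem~\ref{theo:main} shows that, for rational data and fixed $d$, the status of \eqref{F} can be determined in polynomial time with an oracle for rational SOCFPs. It is even enough that the oracle recognizes weakly infeasible SOCFPs. Hence, a polynomial time test for weak infeasibility in SOCP would decide all convex polynomial systems of fixed degree exactly. Second, Theorem~\ref{theo:real} treats real data. If the cone constraints describe a bounded set and hold strictly at some solution, the number of SOCPs needed to reach accuracy $\varepsilon$ grows polynomially in $\log\log(1/\varepsilon)$, however degenerate the polynomial inequalities are. Both bounds have a factor $2^{O(d)}$ and count the coefficients of the $f_j$ densely. Neither theorem gives a polynomial time algorithm for SOCFPs, and semidefinite constraints are not covered.

The main tool is a splitting of each polynomial. Over a long range of scales in which its growth does not change, a convex polynomial is close to the sum of a quadratic and a flat, weighted homogeneous part in complementary variables. The quadratic is left to the oracle. The center of the flat part can be read off the coefficients by least squares. With that center known, polynomially many digits of \emph{relative} accuracy in the flat part are enough. Its unknown order of magnitude is found as a fixed point of a monotone map.

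The paper is arranged as follows. Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:relax} shows what one relaxation achieves. Section~\ref{sec:center} constructs the splitting, and Section~\ref{sec:number} bounds the number of relaxations. Section~\ref{sec:status} passes to rational oracles and determines the status. Section~\ref{sec:conc} concludes.

\section{Notation and preliminary facts}\label{sec:notation}
We assume $d\ge2$ and $m\ge1$, adding the inequality $-1\le0$ if necessary. Logarithms are in base two. Let
\[
N=n+(\text{number of rows of }A)+m\binom{n+d}{d}+2^d .
\]
We write $\poly$ for a quantity bounded by a fixed polynomial in $N$, and $a\lesssim a'$ for $a\le2^{\poly}a'$. An integer $\Omega\ge2$ will measure magnitudes. A positive number $a$ is \emph{in range} if $|\log a|\le\poly\cdot\Omega$.

For a polynomial $P$ of degree at most $d$, $\norm P$ is the Euclidean norm of its coefficients, and $\norm P_{\ge2}$ is that of the coefficients of degree at least two. By interpolation, $\norm P$ and the maximum of $|P|$ on the ball of radius $1/(2n)$ agree up to a factor $2^{\poly}$. The derivative in the direction $v$ is $\partial_vP$.

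An \emph{operation} is an arithmetic operation on real numbers, a square root, a comparison or a \emph{projection}. A projection receives a strongly feasible SOCFP with solution set $\cP$, an injective linear map $M$ and a vector $v$. It returns the minimizer of $\norm{M\zeta-v}$ over $\zeta\in\cP$. A computation is \emph{fast} if it uses $(N\log\Omega)^{O(1)}$ operations. Powers of two in range, and integer parts of logarithms of numbers in range, can be computed fast by repeated squaring and bisection.

For a convex polynomial $f$ of degree at most $d$, put
\begin{align*}
D_f(x,x')&=f(x)-f(x')-\nabla f(x')^T(x-x'),\\
J_f(x,x')&=f(x)+f(x')-2f((x+x')/2).
\end{align*}
Estimates of the following kind go back to Bruna, Nagel and Wainger \cite{BNW}.

\begin{lemma}\label{lem:basic}
Write $D_f(x+h,x)=\sum_{k=2}^dD_k(h)$, with $D_k$ homogeneous of degree $k$. Then:
\begin{enumerate}[$i.$]
\item $\sum_k|D_k(h)|\lesssim D_f(x+h,x)$;
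\item $D_f(x,x')\lesssim J_f(x,x')\le D_f(x,x'')+D_f(x',x'')$ for all $x,x',x''$.
\end{enumerate}
In particular, $D_f$ is symmetric and satisfies the triangle inequality, up to $\lesssim$.
\end{lemma}
\begin{proof}
$(i)$ The polynomial $a\mapsto\sum_kD_k(h)a^k$ is nonnegative and nondecreasing on $[0,1]$. So its value at $1$ bounds its coefficients up to $\lesssim$.

$(ii)$ Let $\bar x=(x+x')/2$ and $\phi(a)=D_f(\bar x+a(x-\bar x),\bar x)$. By $(i)$,
\[
D_f(x,x')=\phi(1)-\phi(-1)-2\phi'(-1)\lesssim\phi(1)\le J_f(x,x').
\]
For the other inequality, note that $J_f$ does not change if $f$ is replaced by the nonnegative function $D_f(\cdot,x'')$.
\end{proof}

A convex polynomial $G$ of degree at most $d$ is \emph{centered} if $G(0)=0$ and $G(h)\ge\alpha\norm h^2$, with $\alpha$ and $\norm G$ in range. A \emph{frame} of $G$ at level $t$ is an invertible matrix $T$ such that
\[
\norm z\le1\ \Longrightarrow\ G(Tz)\le t\ \Longrightarrow\ \norm z\lesssim1 .
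\]

\begin{lemma}\label{lem:frame}
If $G$ is centered and $t$ is in range, a frame can be computed fast.
\end{lemma}
\begin{proof}
Scale so that $t=1$. We keep a matrix $T$ such that $P(z)=G(Tz)$ is at most $1$ on the $\ell_1$ unit ball $O$. Initially, $T$ is a small multiple of the identity.

Let $\rho v^*$, with $\norm{v^*}=1$, be a longest vector in $\{P\le1\}$. Lemma~\ref{lem:basic} gives $P(\pm\rho v^*)\lesssim1$. For $z\in O/2$, convexity gives
\[
(\rho/2)\,|\partial_{v^*}P(z)|\le\max_\pm P(z\pm\rho v^*/2)\lesssim1 .
\]
Hence $\norm{\partial_{v^*}P}\lesssim1/\rho$. Let $M$ be the matrix of the positive definite form $v\mapsto\norm{\partial_vP}^2$. Let $v$ be the column of $M^{-1}$ with the largest diagonal entry, scaled to unit length. Then $v^TMv\le n\lambda_{\min}(M)$, so $\norm{\partial_vP}\lesssim1/\rho$. Integrating, $P(av)\lesssim|a|^d/\rho$ for $|a|\ge1$.

Find by bisection the largest power of two $a$ with $P(\pm av)\le1$. The last estimate shows that $\rho\lesssim\max(1,a)^d$. If $a\le2\sqrt n$, then $\rho\lesssim1$ and we return $T/\sqrt n$. Otherwise, we pick $i$ with $|v_i|\ge1/\sqrt n$ and replace the $i$-th column of $T$ by $aTv$. This multiplies $|\det T|$ by at least $a/\sqrt n$.

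Let $\Lambda$ be the largest value of $\log|\det T'/\det T|$ over matrices $T'$ with columns in $\{G\le1\}$. Initially $\Lambda\le\poly\cdot\Omega$, and Hadamard's inequality gives $0\le\Lambda\le n\log\rho$. So each replacement lowers $\Lambda$ by at least $\max\{1,\Lambda/(nd)-\poly\}$, and there are at most $\poly\cdot\log\Omega$ replacements.
\end{proof}

The next theorem is due to OpenAI \cite{OpenAI}. We quote it following \cite[Section 3.6]{Nested}, which also records explicit bounds from an exposition by Fearnley. It is stated there for contractions, and the form below follows on multiplying the map by $1-\epsilon/2$. A polynomial query bound \cite{CLY} and a quasipolynomial algorithm \cite{SF} are also known.

\begin{theorem}\label{theo:fixed}
There is a deterministic algorithm that, given $\epsilon>0$ and an oracle for a map $\Phi:[0,1]^m\to[0,1]^m$ that is nonexpansive for $\norm\cdot_\infty$, finds $\mu$ with $\norm{\Phi(\mu)-\mu}_\infty\le\epsilon$. Its running time and the bit length of its queries are polynomial in $m$ and $\log(1/\epsilon)$.
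\end{theorem}

Our maps can only be evaluated roughly. This causes no difficulty.

\begin{lemma}\label{lem:rough}
Let $\Phi$ be a $\norm\cdot_\infty$-nonexpansive map of the cube $[-\Omega',\Omega']^m$ into itself. Suppose that we can obtain, at any point, an integer vector in the cube within distance $\epsilon'$ of the value of $\Phi$. Then $(m\log\Omega')^{O(1)}$ steps suffice to find $\mu$ with $\norm{\Phi(\mu)-\mu}_\infty\le\epsilon'+1/2$.
\end{lemma}
\begin{proof}
We run the algorithm of Theorem~\ref{theo:fixed}, rescaled, and treat its output as a last query. We answer the queries $\mu^l$ by points $a^l$ of the cube such that $\norm{a^l-\Phi(\mu^l)}_\infty\le\epsilon'$ and $\mu^l\mapsto a^l$ is nonexpansive.

Consider a new query $\mu$ and a coordinate $j$. Let $I$ be the set of points of $[-\Omega',\Omega']$ within $\epsilon'$ of $\Phi_j(\mu)$. The intervals with center $a^l_j$ and radius $\norm{\mu-\mu^l}_\infty$ meet each other and meet $I$. So their intersection meets $I$. We answer with its point nearest to the estimate, and this point lies in $I$.

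By McShane's extension theorem, applied to each coordinate, the answers agree with some nonexpansive map of the cube into itself. Theorem~\ref{theo:fixed} applies to that map.
\end{proof}

\section{Relaxation of polynomial inequalities}\label{sec:relax}
Until the end of Section~\ref{sec:number}, the data are real and satisfy the following assumptions.
\begin{enumerate}[(A1)]
\item $S=\{x\mid Ax+b\in K\}$ lies in the ball of radius $2^\Omega$, and the coefficients of the $f_j$ are at most $2^\Omega$ in absolute value.
\item There is $x^*$ with $Ax^*+b\in\operatorname{int}K$ and $f_j(x^*)\le0$ for all $j$.
\end{enumerate}
The point $x^*$ is fixed, but it is not known to the algorithm. We seek $x\in S$ with all $f_j(x)\le2^{-\Omega}$. We add $2^{-3\Omega-1}(\norm x^2-4^\Omega)$ to every $f_j$ and put $\varepsilon=2^{-\Omega-1}$. Then (A2) still holds, it is enough to achieve $f_j(x)\le\varepsilon$, and $h\mapsto D_{f_j}(p+h,p)$ is centered for every $p\in S$.

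\begin{definition}[Enclosures and models]
An \emph{enclosure} for $f_j$ is a pair $(p,t)$, where $p\in S$ and $t>\varepsilon$ is a power of two, such that $D_{f_j}(p,x^*)\le t$.

A \emph{model} of $f_j$ consists of an ellipsoid $E_j$ with $x^*$ in its interior, a convex quadratic $q_j$, a polynomial $g_j(x)=G_j(x-c_j)$ with $G_j$ centered, and a number $\eta_j>0$, such that
\[
|f_j-q_j-g_j|\le\eta_j\quad\text{on }E_j .
\]
We require $\eta_j$ and $1+\norm{c_j}$ to be in range.
\end{definition}

The goal of this section is the following result.

\begin{theorem}\label{theo:relax}
Let $\delta=2^{-\poly}$ be sufficiently small. Given a model of every $f_j$, we can compute fast one of the following:
\begin{enumerate}[$i.$]
\item a point $x\in S$ with $f_j(x)\le\varepsilon$ for all $j$;
\item an index $j$ and an enclosure $(p,t)$ for $f_j$ with $t\lesssim\eta_j+\delta\,g_j(x^*)$.
\end{enumerate}
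Here, and throughout this section, the constants in $\lesssim$ do not depend on $\delta$.
\end{theorem}

Let $\cP$ be the closed convex cone of all points $(\tau,z,y)=\tau(1,x,y')$ with
\[
\tau\ge0,\qquad x\in S\cap E_1\cap\dots\cap E_m,\qquad 0\le y'_j\le3\eta_j-q_j(x)\quad\text{for all }j.
\]
Homogenizing these constraints describes $\cP$ by a SOCFP. It is strongly feasible, because every constraint is strict at
\[
\zeta^*=(1,x^*,y^*),\qquad y_j^*=g_j(x^*)+\eta_j .
\]
So we may project onto $\cP$.

The polynomials $g_j$ enter through the convex cones
\[
\cC_j=\{(\tau,h,a)\mid\tau>0,\ \tau G_j(h/\tau)\le a\}.
\]
Membership in $\cC_j$ is preserved when $\tau$ or $a$ increases. Given $\rho\ge1$ and vectors $w>0$ and $\nu\ge0$ in $\R^m$, let $Z_\rho(w,\nu)$ be the set of $(\tau,z,y)\in\cP$ with $\tau\le\rho$, $y\le\rho w$ and
\[
(\tau+\rho\delta,\ z-\tau c_j,\ y_j-\nu_j+\rho\delta w_j)\in\cC_j\quad\text{for all }j.
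\]
The number $w_j$ is a guess for the size of $g_j$, and $\nu_j$ is a slack that we demand. We omit $\nu$ when it is zero. These sets are convex, they grow with $\rho$ and $w$, and
\begin{equation}\label{eq:hom}
Z_\rho(w)=\rho Z_1(w),\qquad Z_1(aw)\subseteq aZ_1(w)\quad(a\ge1).
\end{equation}

\begin{lemma}\label{lem:search}
Let the entries of $w$ be in range, let $\rho\in\{1,4\}$ and let $\nu\ge0$ and $a_0,\dots,a_m\ge0$. There is a fast search with the following properties. If it succeeds, it returns a point of $Z_{2\rho}(w,\nu)$ with $\tau\ge a_0-\delta$ and all $y_j\ge(a_j-\delta)w_j$. It succeeds whenever $Z_\rho(w,\nu)$ has a point with $\tau\ge a_0$ and all $y_j\ge a_jw_j$.
\end{lemma}
\begin{proof}
Compute a frame $T_j$ of $G_j$ at level $w_j$. Let $M$ be the injective map that sends $(\tau,z,y)$ to the vector with entries $\tau$, $h_j=T_j^{-1}(z-\tau c_j)$ and $\bar y_j=y_j/w_j$. In these coordinates, $\cC_j$ becomes
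\[
\cC_j'=\{(\tau,h,a)\mid\tau>0,\ \tau G_j(T_jh/\tau)\le aw_j\}.
\]
Since $G_j(T_jh)\le\norm hw_j$ for $\norm h\le1$, this cone contains the ball of radius $1/2$ around $o=(1,0,1)$.

Let $U$ be the convex set of all vectors within distance $\delta/4$ of $M\cP$ that satisfy, for every $j$,
\begin{gather*}
a_0-\delta/4\le\tau\le\rho+\delta/4,\qquad a_j-\delta/4\le\bar y_j\le\rho+\delta/4,\\
(\tau,h_j,\bar y_j-\nu_j/w_j)+(\rho+1/2)\delta o\in\cC'_j .
\end{gather*}
Adding $\delta o/2$ to a vector of length at most $\delta/4$ gives a point of $\cC'_j$. Therefore, if $\zeta\in Z_\rho(w,\nu)$ satisfies the lower bounds, $U$ contains the ball of radius $\delta/4$ around $M\zeta$. For the same reason, projecting any point of $U$ onto $M\cP$ gives a valid output.

On $U$ we have $G_j(T_jh_j/6)\le w_j$, so $U$ has radius $\lesssim1$. A point outside $U$ can be separated from it by using a linear bound, one projection, or a gradient of $\tau G_j(T_jh/\tau)$. After $\poly$ iterations, the ellipsoid method \cite{GLS} either finds a point of $U$ or proves that $U$ contains no ball of radius $\delta/4$.
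\end{proof}

\subsection{Choosing the scales}
Let $F_j(w)$ be the supremum of $y_j$ over $Z_1(w)$, so that $0\le F_j(w)\le w_j$. We want $w$ large enough to keep $\zeta^*$, but with no entry needlessly large. Halving one entry at a time could take about $\Omega$ steps, so we solve a fixed point problem instead. The link between conic feasibility at very different scales and monotone maps appears in Allamigeon, Gaubert and Skomra \cite{AGS}.

\begin{lemma}\label{lem:scales}
We can compute fast a vector $w$, with entries in range, such that $\zeta^*\in Z_1(w)$ and
\begin{equation}\label{eq:w}
\eta_j/(16\delta)\le w_j\le\max\{16\eta_j/\delta,\ 512F_j(w)\}\quad\text{for all }j.
\end{equation}
\end{lemma}
\begin{proof}
Take an integer $\Omega'=\poly\cdot\Omega$ larger than all $|\log(\eta_j/\delta)|$ and $\log(32y_j^*)$. For $\mu\in\R^m$, put $w_j=2^{\mu_j}$ and
\[
\Phi_j(\mu)=\min\bigl\{\Omega',\ \log\max\{\eta_j/\delta,\ w_j/32,\ 32F_j(w)\}\bigr\}.
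\]
This map is monotone. By \eqref{eq:hom}, raising all $\mu_j$ by $a\ge0$ raises each $\Phi_j$ by at most $a$. So $\Phi$ is nonexpansive for $\norm\cdot_\infty$, and it maps $[-\Omega',\Omega']^m$ into itself.

To estimate $\Phi_j$ at an integer point, run the search with $\rho=1$, $\nu=0$ and $a_j=2^{-i}$ for $i=0,\dots,10$, the other lower bounds being zero. Let $i$ be the first success, or $10$ if there is none. By \eqref{eq:hom}, if $\delta\le2^{-11}$, then $\max\{F_j(w),w_j/1024\}$ is within a factor $4$ of $2^{-i}w_j$. This gives $\Phi_j$ up to $2$ at integer points, hence up to $5/2$ everywhere. Lemma~\ref{lem:rough}, followed by rounding, gives an integer point with $\norm{\Phi(\mu)-\mu}_\infty\le4$. This implies \eqref{eq:w}.

Suppose that $a=\max_jy_j^*/w_j$ exceeds $1$ and is attained at $j$. Then $\zeta^*/a\in Z_1(w)$, so $F_j(w)=w_j$ and $\Phi_j(\mu)\ge\mu_j+5$, a contradiction. Hence $y^*\le w$ and $\zeta^*\in Z_1(w)$.
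\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:relax}]
Take $w$ from Lemma~\ref{lem:scales} and put $\varphi_j=q_j+g_j$.

Let $(\tau,z,y)\in Z_8(w,\nu)$ with $\tau\ge1/4$, and let $x=z/\tau$. The vector $h=(z-\tau c_j)/(\tau+8\delta)$ satisfies $G_j(h)\le(y_j-\nu_j+8\delta w_j)/\tau\lesssim w_j$. Since $x-c_j=(1+8\delta/\tau)h$, Lemma~\ref{lem:basic}$(i)$ gives $g_j(x)-G_j(h)\lesssim\delta w_j$. Recall that $\eta_j\le16\delta w_j$. So there is $\Gamma=2^{\poly}$, independent of $\delta$, such that
\begin{equation}\label{eq:dehom}
g_j(x)\le\frac{y_j-\nu_j}\tau+\Gamma\delta w_j,\qquad
\max\{\varphi_j(x),f_j(x)\}\le\Gamma\delta w_j-\frac{\nu_j}8 .
\end{equation}

In the searches below, $a_1=\dots=a_m=0$. The search with $\rho=1$, $\nu=0$ and $a_0=1$ succeeds because of $\zeta^*$. Let $p=z/\tau$ be the point it yields. Next, for each $j$ with $\Gamma\delta w_j>\varepsilon$, run the search with $\rho=4$, $a_0=1/2$, $\nu_j=8m\Gamma\delta w_j$ and the other entries of $\nu$ zero.

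If there is no such $j$, then $p$ satisfies $(i)$. If all these searches succeed, let $x$ be the average of the at most $m$ points $z/\tau$ they yield. By \eqref{eq:dehom} and convexity, $f_j(x)\le0$ for the indices searched, and $f_j(x)\le\varepsilon$ for the others. So $(i)$ holds again.

Suppose now that the search for $j$ fails. Consider the convex set
\[
X=\{z/\tau\mid(\tau,z,y)\in Z_2(w),\ \tau\ge1/2\},
\]
which contains $p$ and $x^*$. We claim that $\varphi_j\ge-2\nu_j$ on $X$. If not, take a point $x=z/\tau$ where this fails and replace $y_j$ by $\tau g_j(x)+\nu_j$. The result lies in $\cP$. By \eqref{eq:dehom}, the new $y_j$ is at most $4w_j$ when $\delta$ is small. So the result lies in $Z_4(w,\nu)$, and the search would have succeeded.

It follows that $|\varphi_j|\lesssim\delta w_j$ on $X$. Hence $J_{\varphi_j}\lesssim\delta w_j$ on $X\times X$. The same bound holds for $J_{f_j}\le J_{\varphi_j}+4\eta_j$ and for $J_{g_j}\le J_{\varphi_j}$. By Lemma~\ref{lem:basic}, $D_{f_j}(p,x^*)\le\Gamma'\delta w_j$ for some $\Gamma'=2^{\poly}\ge\Gamma$. We return $(p,t)$, where $t$ is $\Gamma'\delta w_j$ rounded up to a power of two. Note that $t>\varepsilon$.

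It remains to bound $w_j$. Since $g_j=D_{g_j}(\cdot,c_j)$, Lemma~\ref{lem:basic} gives $g_j\lesssim\delta w_j+g_j(x^*)$ on $X$. So every point of $Z_1(w)$ with $\tau\ge1/2$ has
\[
y_j\le\tau\bigl(3\eta_j-\varphi_j(x)+g_j(x)\bigr)\lesssim\delta w_j+g_j(x^*).
\]
Averaging an arbitrary point of $Z_1(w)$ with $\zeta^*$, we get the same bound for $F_j(w)$. For small $\delta$, \eqref{eq:w} now gives $w_j\le16\eta_j/\delta$ or $w_j\lesssim g_j(x^*)$. In both cases $(ii)$ holds.
\end{proof}

\section{Finding the center of the flat directions}\label{sec:center}
Theorem~\ref{theo:relax} asks for models in which both $\eta_j$ and $g_j(x^*)$ are small. In this section we work with one polynomial $f=f_j$ and an enclosure $(p,t)$, where $t=2^{-s}$ is in range.

Let $T$ be a frame of $h\mapsto D_f(p+h,p)$ at level $t$. By Lemma~\ref{lem:basic} and convexity, $\norm{T^{-1}(x^*-p)}<R_0$ for some $R_0=2^{\poly}$. All our models use $E=\{p+Tz\mid\norm z\le R_0\}$.

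In the \emph{basic model}, $q$ is the tangent of $f$ at $p$, $g=D_f(\cdot,p)$ and $\eta=\delta t$. If Theorem~\ref{theo:relax} returns an enclosure for this model, its level is $\lesssim\delta t$. We now fix $\delta$ so that this level is at most $t/2$. The next example suggests how to do better.

\begin{example}
Let $f(u,v)=u^2+(v-a)^4$. Minimizing quadratic Taylor models shrinks $v-a$ only by the factor $2/3$ per step. However, for every $u_0$, the affine vector field $\xi=((u-u_0)/2,(v-a)/4)$ makes $\xi^T\nabla f-f$ affine. This condition is linear in $\xi$. The zero of $\xi$ reveals $a$ and says nothing about $u$. That is enough, because the term $u^2$ can be kept exactly.
\end{example}

Let $\Delta\le\poly\cdot\Omega$ be a power of two. Put $\omega=2^{-\lfloor\Delta/8^d\rfloor}$ and $\bar f(z)=f(p+Tz)/t$. The \emph{$\Delta$-model} is computed as follows.
\begin{enumerate}
\item Find the affine vector field $\xi$ that minimizes
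\[
\norm{\xi^T\nabla\bar f-\bar f}_{\ge2}^2+\omega^2\norm\xi^2,
\]
where $\norm\xi$ is the norm of its coefficients. Let $c$ be the zero of $\xi$.
\item Let $H=\nabla^2\bar f(c)$, let $M$ be the matrix of the form $h\mapsto\norm{\partial_h\bar f}^2_{\ge2}$, and put $\Pi=(H+M)^{-1}M$.
\item Let $\bar q$ be the quadratic Taylor polynomial of $\bar f$ at $c$, and put
\[
\bar g(z)=D_{\bar f}\bigl(c+\Pi(z-c),c\bigr)+\omega\norm{z-c}^2 .
\]
Let $\bar\eta$ be $\omega$ plus $R_0^d$ times the sum of the absolute values of the coefficients of $\bar f-\bar q-\bar g$.
\item Obtain $q,g,\eta$ by multiplying by $t$ and returning to the variable $x=p+Tz$.
\end{enumerate}
If $\xi$ has no unique zero, or if $\norm c$ or $\norm\Pi$ exceeds $1/\omega$, we use the basic model instead. In all cases the result is a valid model, and it is computed fast.

Its quality depends on the function
\[
V(s)=-\log\operatorname{vol}C_s,\qquad C_s=\{h\mid D_f(x^*+h,x^*)\le2^{-s}\},
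\]
through the second difference $\sigma(s,\Delta)=V(s-\Delta)+V(s+\Delta)-2V(s)$. Schulz \cite{Schulz} showed that a convex function of finite type has a weighted homogeneous leading part at each point. The next lemma gives a version for a finite range of scales, with constants that do not depend on $f$ or $x^*$.

\begin{lemma}\label{lem:volume}
The following hold.
\begin{enumerate}[$i.$]
\item $0\le V(s')-V(s)\le n(s'-s)$ for $s\le s'$, and $V$ lies at most $\poly$ above any of its chords.
\item Let $\kappa=1+\max\{0,\sigma(s,\Delta)\}$. There are a basis $h_1,\dots,h_n$ and weights $r_i\in\{1/2,1/3,\dots,1/d\}$ with the following properties. In
\[
P(\chi)=2^sD_f\Bigl(x^*+\sum_i\chi_ih_i,\ x^*\Bigr),
\]
the coefficient of $\chi^\alpha$ is at most $2^{\poly\cdot\kappa-\Delta|r^T\alpha-1|}$ in absolute value. Moreover, $P(\chi)\le1$ implies $\norm\chi\le2^{\poly\cdot\kappa}$.
\end{enumerate}
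\end{lemma}
\begin{proof}
The first inequalities follow from $2^{s-s'}C_s\subseteq C_{s'}\subseteq C_s$.

Let the $D_k$ be as in Lemma~\ref{lem:basic}, at the point $x^*$, and put $\gamma_s(h)=\max_k|2^sD_k(h)|^{1/k}$. If $\gamma_s(h)\le1/2$, then $h\in C_s$. If $h\in C_s$, then $\gamma_s(h)\lesssim1$. Since $C_s$ is convex, John's theorem gives a Euclidean norm $|\cdot|_s$ that agrees with $\gamma_s$ up to a factor $2^{\poly}$.

For a basis $h_1,\dots,h_n$, put $\ell_i(s)=\log\gamma_s(h_i)$. Each $\ell_i$ is convex and piecewise linear, with slopes in $\{1/2,\dots,1/d\}$. Define $\psi$ by
\begin{equation}\label{eq:defect}
V(s)=\sum_i\ell_i(s)-\log|\det(h_1,\dots,h_n)|-\psi(s).
\end{equation}
Up to an additive $\poly$, $\psi(s)$ is the logarithm of the ratio of the two sides of Hadamard's inequality for $|\cdot|_s$. So $\psi(s)\ge-\poly$, and $|\psi(s)|\le\poly$ if the basis is orthogonal for $|\cdot|_s$. Given a chord, we choose a basis that is orthogonal for the norms at both of its ends. Then \eqref{eq:defect} and the convexity of the $\ell_i$ prove $(i)$.

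For $(ii)$, choose the basis orthogonal at $s\pm\Delta$, and scale it so that all $\ell_i(s)=0$. By \eqref{eq:defect},
\[
\sum_i\bigl(\ell_i(s-\Delta)+\ell_i(s+\Delta)\bigr)+2\psi(s)\le\poly\cdot\kappa .
\]
The summands are nonnegative, so each of them and $\psi(s)$ are at most $\poly\cdot\kappa$. By Cramer's rule, the bound on $\psi(s)$ gives $\norm\chi\le2^{\poly\cdot\kappa}|\sum_i\chi_ih_i|_s$. This proves the last claim.

Let $r_i$ be the right derivative of $\ell_i$ at $s$. Then $\ell_i(s\pm\Delta)\ge\pm r_i\Delta$, and hence $\ell_i(s\pm\Delta)\le\pm r_i\Delta+\poly\cdot\kappa$. So, for some $a=\poly\cdot\kappa$, the vectors $2^{\mp r_i\Delta-a}h_i$ and their negatives lie in $C_{s\pm\Delta}$. By convexity, the two polynomials
\[
2^{\pm\Delta}P\bigl(2^{\mp r_1\Delta-a}\chi_1,\dots,2^{\mp r_n\Delta-a}\chi_n\bigr)
\]
take values in $[0,1]$ on the $\ell_1$ unit ball. Their coefficients are therefore $\lesssim1$, which is the stated bound.
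\end{proof}

\begin{theorem}\label{theo:jump}
Let $\theta=1/\poly$ be sufficiently small. Suppose that $\Delta\ge\theta^{-2}$ and $\sigma(s,\Delta)\le\theta\Delta$. If Theorem~\ref{theo:relax} returns an enclosure for the $\Delta$-model, its level is at most $2^{-\theta\Delta}t$.
\end{theorem}
\begin{proof}
In this proof, $\lesssim$ allows a factor $2^{\poly\cdot\kappa}$, where $\kappa\le2\theta\Delta$ and the polynomial does not depend on $\theta$. We write $O(a)$ for a polynomial, vector or matrix of norm $\lesssim a$. Put $\omega_1=\omega^{1/(d^2+1)}$. For small $\theta$, the product of $\omega_1$ with any of the finitely many such factors below is less than $2^{-\theta\Delta}$. So it is enough to prove that $c$ exists, that $c$ and $\Pi$ are $O(1)$, and that $\eta+g(x^*)\lesssim\omega_1t$.

We use the coordinates $\chi$ of Lemma~\ref{lem:volume}. By Lemma~\ref{lem:basic}, $\norm z\le1$ implies $P(\chi)\lesssim1$, and so $\norm\chi\lesssim1$. Likewise, $\norm\chi\le1$ implies $D_f(x,p)\lesssim t$, and so $\norm z\lesssim1$. Thus the change of coordinates and its inverse are $O(1)$. The functions $\bar f$ and $P$ differ by an affine function.

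\smallskip
\emph{Splitting.} Write $\chi=(u,v)$, where $u$ collects the coordinates of weight $1/2$. Either group may be empty. The least common multiple of $1,\dots,d$ is at most $4^d$. So every monomial of $P$ whose weight $r^T\alpha$ differs from $1$ has a coefficient $\lesssim2^{-\Delta/4^d}\le\omega^{d+1}$. Hence
\[
P=Q(u)+\sum_iu_ia_i(v)+\Psi(v)+O(\omega^{d+1}).
\]
Here $Q$ is a quadratic form. The monomials of $a_i$ have weight $1/2$, so their degree is at least two. Those of $\Psi$ have weight $1$, so their degree is at least three.

Take $u_i=\pm1/\omega$, the other entries of $u$ zero, and $\norm v\le1$. Convexity in the variables $v$ gives $\pm\omega^{-1}\nabla^2a_i(v)+O(1)\succeq0$. So $a_i=O(\omega)$, and
\[
P=P_0+O(\omega),\qquad P_0=Q(u)+\Psi(v).
\]
There is $\rho\lesssim1$ such that $P\ge1$ when $\norm\chi\ge\rho$. So $P_0\ge1/2$ on the sphere of radius $\rho$, while $P_0(0)=0$. It follows that, for all $u'$ and $v'$,
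\begin{equation}\label{eq:coercive}
\norm{u'}^2\lesssim Q(u'),\qquad\norm{v'}\lesssim\norm{\partial_{v'}\Psi}=\norm{\partial_{v'}\Psi}_{\ge2}.
\end{equation}

\smallskip
\emph{The vector field.} The field $\xi_0=(r_1\chi_1,\dots,r_n\chi_n)$ satisfies $\xi_0^T\nabla P_0=P_0$. So the minimum in step~1 is $\lesssim\omega^2$. Writing the minimizer as $\xi=B\chi+\beta$, we get $\xi=O(1)$ and
\begin{equation}\label{eq:euler}
(B\chi+\beta)^T\nabla P_0-P_0=\text{affine}+O(\omega).
\end{equation}
We first show that the block $\beta_v$ is small. Setting $u=0$ in \eqref{eq:euler} gives
\[
(B_{vv}v+\beta_v)^T\nabla\Psi-\Psi=\text{affine}+O(\omega).
\]
Fix a weight $\bar r\le1/3$. Let $\beta'$ keep the entries of $\beta_v$ with $r_i=\bar r$, and let $B'$ keep the entries $(i,k)$ of $B_{vv}$ with $r_i-r_k=\bar r$, the other entries being zero. Affine terms in $v$ have weight at most $1/3$. So the terms of weight $1-\bar r$ give
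\[
(B'v+\beta')^T\nabla\Psi=O(\omega).
\]
The trajectory of the field $B'v+\beta'$ from the origin is $v(a)=\sum_{k\ge1}a^k(B')^{k-1}\beta'/k!$. Its $k$-th term is supported on the coordinates of weight $k\bar r$, so there are at most $d$ terms. Thus $a\norm{\beta'}\le\norm{v(a)}\lesssim a^d$ for $a\ge1$. Integrating along the trajectory, we find
\[
P(0,v(a))\lesssim\omega\,a^{d^2+1}.
\]
If $\beta'\neq0$, take $a=\max\{1,\rho/\norm{\beta'}\}$. The left side is then at least $1$. This excludes $a=1$ and gives $\beta'=O(\omega_1)$. Since $\bar r$ was arbitrary, $\beta_v=O(\omega_1)$.

The terms on the left of \eqref{eq:euler} that are linear in $u$ and of degree at least two in $v$ add up to $(B_{vu}u)^T\nabla\Psi$. By \eqref{eq:coercive}, $B_{vu}=O(\omega)$.

Now $\beta^T\nabla P_0$ is affine up to $O(\omega_1)$, and $(B\chi)^T\nabla P_0-P_0$ has no affine terms. Therefore
\[
(B\chi)^T\nabla P_0=P_0+O(\omega_1).
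\]
Evaluating on the sphere of radius $\rho$ shows that $B$ is invertible, with $B^{-1}=O(1)$. Evaluating on its part with $u=0$ gives $B_{vv}^{-1}=O(1)$. So $\xi$ has a unique zero $c=O(1)$, and
\[
c_v=-B_{vv}^{-1}(\beta_v+B_{vu}c_u)=O(\omega_1).
\]

\smallskip
\emph{The model.} View $H$ and $M$ as quadratic forms in the coordinates $(u,v)$. Since $\nabla^2\Psi(0)=0$,
\[
H=\begin{pmatrix}\nabla^2Q&0\\0&0\end{pmatrix}+O(\omega_1),\qquad
M=\begin{pmatrix}0&0\\0&M_0\end{pmatrix}+O(\omega).
\]
By \eqref{eq:coercive}, the inverses of $\nabla^2Q$ and $M_0$ are $O(1)$. Hence $\Pi$ is the map $(u,v)\mapsto(0,v)$, up to $O(\omega_1)$. It follows that $\bar f-\bar q=\Psi(v)+O(\omega_1)$ and $\bar g=\Psi(v)+O(\omega_1)$. So $\bar\eta\lesssim\omega_1$. The point $x^*$ is $\chi=0$, where $\Psi$ vanishes, so $g(x^*)\lesssim\omega_1t$ as well.
\end{proof}

\section{The number of relaxations needed}\label{sec:number}
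The function $V$ is unknown, so we cannot tell which $\Delta$ to use. We try all of them. The point is that a nearly convex function with bounded slopes cannot bend often at any scale.

\begin{theorem}\label{theo:real}
Let $f_1,\dots,f_m$ be polynomials of degree at most $d$ that are convex on $\R^n$, and suppose that \textup{(A1)} and \textup{(A2)} hold. Then a point $x\in S$ with all $f_j(x)\le2^{-\Omega}$ can be computed with $(N\log\Omega)^{O(1)}$ operations.
\end{theorem}
\begin{proof}
Modify the $f_j$ as in Section~\ref{sec:relax}. One projection gives a point $p\in S$. For a large power of two $t_0$ in range, $(p,t_0)$ is an enclosure for every $f_j$. Put $\Lambda=\log(t_0/\varepsilon)$.

For each $j$, we keep an enclosure and the list of models built from it: the basic model, and the $\Delta$-models for all powers of two $1\le\Delta\le\Lambda$. In each round, we apply Theorem~\ref{theo:relax} to the first unused model of each list. In case $(i)$ we stop. In case $(ii)$ we record the returned enclosure and mark the model of $f_j$ as used. When the list of $f_j$ is exhausted, we \emph{update}: we replace its enclosure by the recorded one of least level, and build a new list. It is enough to bound the number of updates for one $j$.

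An update raises $s=-\log t$ by some $a\ge1$, thanks to the basic model. All values of $s$ lie in an interval of length $\Lambda$. For $\Delta\ge\theta^{-2}$, call $s$ \emph{$\Delta$-bad} if $\sigma(s,\Delta)>\theta\Delta$.

By Lemma~\ref{lem:volume}$(i)$, on any bounded interval $V$ is within $\poly$ of its convex envelope $\widetilde V$. We take $\theta$ so small that this error is at most $1/(4\theta)\le\theta\Delta/4$. The slopes of the chords of $\widetilde V$ over intervals of length $\Delta$ are nondecreasing and lie in $[-1,n+1]$. At a $\Delta$-bad point $s$, the slope over $[s,s+\Delta]$ exceeds that over $[s-\Delta,s]$ by at least $\theta/2$. So a family of $\Delta$-bad points at mutual distances at least $2\Delta$ has at most $2(n+2)/\theta$ members. Consequently, the $\Delta$-bad points are covered by that many intervals of length $4\Delta$.

To an update from $s$ to $s+a$, assign the least power of two $\Delta\ge\theta^{-2}$ with $\theta\Delta>a$. Minimality and $a\ge1$ give $a\ge\theta^2\Delta/2$. In particular, at most $2/\theta^2$ updates have $\Delta>\Lambda$. If $\Delta\le\Lambda$, then $s$ is $\Delta$-bad, by Theorem~\ref{theo:jump}. Each covering interval contains the starting points of at most $8/\theta^2+1$ updates with this $\Delta$. Summing over $\Delta$, there are $O(n\theta^{-3}\log\Lambda)$ updates.
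\end{proof}

\section{Deciding the feasibility status}\label{sec:status}
We now return to rational data. The algorithm of Theorem~\ref{theo:real} uses the solutions of earlier SOCPs as coefficients of later ones, and these numbers are too long to write down. The next lemma keeps them implicit. The use of primal and dual constraints to pin down a number is in the spirit of Tarasov and Vyalyi \cite{TV}, who reduced the comparison of arithmetic circuits to semidefinite feasibility.

\begin{lemma}\label{lem:simulate}
A computation that starts from rational data and uses polynomially many operations, each of polynomial size, can be simulated in polynomial time with an oracle for the feasibility of rational SOCFPs. The simulation obtains the result of every comparison and detects illegal operations.
\end{lemma}
\begin{proof}
Let $\mathcal Q=\{(u_1,u_2,u_3)\mid u_1,u_3\ge0,\ u_1u_3\ge u_2^2\}$. This is a rational linear image of a Lorentz cone, and each vector $(1,a,a^2)$ spans one of its extreme rays. We keep a rational SOCFP $\Sigma$ that has a triple of variables $u^a$ for each number $a$ computed so far, with two properties:
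\begin{enumerate}[(a)]
\item in every solution, $u^a=\tau_a(1,a,a^2)$ for some $\tau_a\ge1$;
\item there are solutions in which all $\tau_a$ are arbitrarily large at the same time.
\end{enumerate}
For new variables $x,y,z$, the constraints $u^a\pm(x,y,z)\in\mathcal Q$ force $(x,y,z)$ to be a multiple of $u^a$, by extremality. Thus they force $y=ax$. Conversely, they allow any $x$ with $|x|\le\tau_a$.

So any SOCFP $\Xi$ whose coefficients are computed numbers can be appended to $\Sigma$ as a rational system, with a bounded number of constraints per coefficient. By (a) and (b), exactly the solutions of $\Xi$ extend to the combined system, and they do so with all $\tau_a$ arbitrarily large. The oracle can therefore test $\Xi$. This gives comparisons. It also gives tests of strong feasibility, because $\lambda>0$ holds if and only if $(\lambda,1,\lambda')\in\mathcal Q$ for some $\lambda'$.

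For a projection, consider the SOCP
\[
\min\ \sum_iz_i\quad\text{subject to}\quad\zeta\in\cP,\quad y=M\zeta-v,\quad(1,y_i,z_i)\in\mathcal Q .
\]
It satisfies Slater's condition and attains its value. So its dual attains the same value. Let $\Xi$ consist of the primal constraints, the dual constraints and the equality of the two objectives, with all constant terms multiplied by a new variable $\tau\ge1$. It has solutions for every $\tau\ge1$. In each of them, $(\tau,y_i,z_i)=\tau(1,a_i,a_i^2)$, where $a$ is the optimal value of $M\zeta-v$. Appending $\Xi$ to $\Sigma$ stores the $a_i$ and preserves (a) and (b).

The result of an arithmetic operation, or a rational constant, is stored in the same way, by minimizing its square subject to linear equations that determine it. This also lets us recover $\zeta$ from $M\zeta-v$. For $a>0$, the least point of $\{y\mid(y-1-a)^2\le a\}$ is $1+a-\sqrt a>0$, which gives square roots. Each operation adds polynomially many constraints, and $\Sigma$ is never copied.
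\end{proof}

We also need a standard consequence of quantifier elimination \cite[Theorem 14.16]{BPR} and Cauchy's root bound.
\begin{enumerate}[(B)]
\item[(B)] Suppose that a subset of $\R$ is defined by an existential formula with rational coefficients, of length $\ell$ when degrees are written in unary. Then each of its nonzero boundary points $a$ satisfies $\bigl|\log|a|\bigr|\le2^{\ell^{O(1)}}$.
\end{enumerate}
The numbers $2^{\pm2^k}$ may appear in such a formula at a cost polynomial in $k$, by repeated squaring.

\begin{theorem}\label{theo:main}
Let \eqref{F} have rational data of bit length $L$, with the $f_j$ convex on $\R^n$. Its feasibility status can be determined in deterministic time $(LN)^{O(1)}$ with an oracle for the feasibility of rational SOCFPs. Consequently, for every fixed $d$, the following problems are polynomial time Turing equivalent:
\begin{enumerate}[$i.$]
\item determining the status of \eqref{F};
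\item deciding whether \eqref{F} is feasible;
\item deciding whether a SOCFP is feasible;
\item deciding whether a SOCFP is weakly infeasible.
\end{enumerate}
\end{theorem}
\begin{proof}
The numbers $\varepsilon_0$, $R$ and $\varepsilon_1$ below have the form $2^{\pm2^k}$ with $k=(LN)^{O(1)}$. By (B), there is $\varepsilon_0$ such that $\lambda^*=0$ or $|\lambda^*|>\varepsilon_0$. So the status is determined by the feasibility of $(\cF_\lambda)$ for the three values $\lambda\in\{-\varepsilon_0,0,\varepsilon_0\}$. Fix one of them.

By (B), there is $R$ such that $(\cF_\lambda)$, if feasible, has a solution of norm less than $R$. If $(\cF_\lambda)$ is infeasible, then by compactness the infimum of the $a$ for which $(\cF_{\lambda+a})$ has a solution of norm at most $R$ is positive. By (B), it exceeds some $\varepsilon_1$.

We apply Theorem~\ref{theo:real} to the polynomials $f_j-\lambda$ and the set
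\[
S=\{x\mid\norm x\le R,\ Ax+b+(\lambda+\varepsilon_1)e\in K\}.
\]
We choose $\Omega$, with $\log\Omega=(LN)^{O(1)}$, so that (A1) holds and $2^{-\Omega}\le\varepsilon_1$. We simulate the algorithm by Lemma~\ref{lem:simulate}, and stop it if it exceeds its bound or attempts an illegal operation. We answer ``feasible'' exactly when it returns a point and we verify that this point lies in $S$ and satisfies all $f_j\le\lambda+\varepsilon_1$.

If $(\cF_\lambda)$ is feasible, then (A2) holds and such a point is returned. If it is infeasible, no such point exists. This proves the first claim.

For fixed $d$, $N$ is polynomial in $L$, so $(i)$ reduces to $(iii)$. Clearly $(iii)$ reduces to $(ii)$, and both $(ii)$ and $(iv)$ reduce to $(i)$. Finally, given a SOCFP $Ax+b\in K$, consider
\[
Ax+\tau b\in K,\qquad\norm{(\tau-\tau',2)}\le\tau+\tau' .
\]
The second constraint says that $\tau>0$ and $\tau\tau'\ge1$. So the new system is feasible exactly when the original one is. Taking $x=0$, $\tau=0$ and $\tau'\to\infty$ shows that it is never strongly infeasible. Hence $(iii)$ reduces to $(iv)$.
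\end{proof}

If the polynomials are listed with all their coefficients and $d\le n$, then $2^d\le\binom{n+d}d\le L$. In that case the reduction is polynomial even when $d$ is part of the input.

\section{Conclusion}\label{sec:conc}
We showed that convex polynomial inequalities of fixed degree add nothing to the exact complexity of second order cone feasibility, up to polynomial time Turing reductions (Theorem~\ref{theo:main}). The reason is that the flat directions of a convex polynomial reveal their own center (Theorem~\ref{theo:jump}), so that only its quadratic part needs an exact solver. We do not know whether the factor $2^{O(d)}$ can be removed, or whether a similar reduction exists for semidefinite constraints, even with blocks of order three.

\end{document}
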